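# Bandwidth-free estimation and data-driven confidence bands for the conditional extreme-value index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of a conditional extreme-value index usually depend on a bandwidth and a threshold. We construct a local polynomial estimator without a bandwidth. It uses all window sizes at once, with high thresholds in wide windows and low thresholds in narrow ones, and has a single tuning parameter $k$.

We consider independent responses, a fixed design in dimension $d\le3$, and an index larger than $-1$. The index is Hölder of order $\beta$ in the covariate, and the von Mises remainder tends to zero in the same norm. For admissible $k$ with negligible bias, the normalized error converges in the supremum norm to a tight Gaussian process. A data-driven $k$ satisfies an oracle inequality.

If the remainder is $O(t^{-\rho})$ and $\beta>d\rho$, the whole curve is estimated at the rate $(\log\log n/n)^{\rho/(2\rho+1)}$. This is the best adaptive rate even without covariates. If the remainder also has this order at one covariate value, up to logarithms, we obtain data-driven simultaneous confidence bands with asymptotically exact coverage and width $n^{-\rho/(2\rho+1)+o(1)}$.

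Location, scale and shape must be Hölder of a known order $\alpha\in(d/4,1]$. Negative indices need a known lower bound $-\lambda$, and the last two results require $\lambda<2\rho(\alpha/d-1/4)$.

## 1 Introduction

Let $Z$ be a response with conditional distribution function $F(\cdot|x)$, $x\in[0,1]^d$, and tail quantile function $U(t;x)=\inf\{z:F(z|x)\ge1-1/t\}$. If $U$ is twice differentiable in $t$, write

$$1+\frac{tU''(t;x)}{U'(t;x)}=\gamma(x)+A(t;x).\tag{1}$$

The generalized Pareto distribution (GPD) has $A=0$. Under von Mises' condition $A(t;x)\to0$, the distribution $F(\cdot|x)$ lies in the domain of attraction with extreme-value index $\gamma(x)$; see de Haan and Ferreira (2006). Pareto-type distributions correspond to $\gamma(x)>0$.

Without covariates the estimation problem is well understood. For a remainder of order $t^{-\rho}$, $\rho>0$, the best rate is $n^{-\rho/(2\rho+1)}$ (Hall and Welsh, 1984; Drees, 1998). When $\rho$ is unknown and $\gamma>0$, the threshold can be chosen from the data at the price of replacing $n$ by $n/\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015).

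For the regression case, Beirlant and Goegebeur (2004) fitted the GPD to exceedances over a local threshold by local polynomial maximum likelihood. They left two problems open: a data-driven choice of bandwidth and threshold, and the extension to $\gamma\le0$. Moving-window estimators were studied by Gardes and Girard (2008). Daouia et al. (2013) and Stupfler (2013) treated real indices, and Daouia et al. (2023) gave bias-corrected pointwise intervals. De Haan and Zhou (2021) obtained a functional limit theorem for the integrated index. Li and Peng (2026) constructed uniform bands from an undersmoothed kernel Hill estimator.

These local estimators use one window of size $h$ and the top fraction $1/t$ of the data in it. For smoothness $\beta$, their error terms have orders $h^\beta$, $t^{-\rho}$ and $(t/nh^d)^{1/2}$, up to logarithms. The best balance is

$$n^{-1/(2+1/\rho+d/\beta)}.\tag{2}$$

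We show that the costs $1/\rho$ and $d/\beta$ need not add. The error of the GPD approximation is typically a smooth function of $x$. It then largely cancels in the difference of two fits with neighbouring window sizes. Fine details of $\gamma$ can therefore be estimated at low thresholds, where data are plentiful, and only its coarse shape needs high ones. This removes the bandwidth, and the remaining choice can be made from the data as in the one-sample problem.

Section 2 defines the estimator. Section 3 gives uniform consistency and a functional limit theorem. Threshold selection and its optimality are treated in Section 4, and confidence bands in Section 5. Section 6 works out an example. Proofs are in the appendices.

## 2 Multilevel local polynomial estimation

Let $(Z_1,x_1),\dots,(Z_n,x_n)$ be the observations. We take $n=2^{dN}$, with one design point in each dyadic cube of side $2^{-N}$. Cubes of equal size are understood to partition $[0,1]^d$. Any design of $n_0$ points that meets every cube of volume $C/n_0$ can be thinned to this form while keeping a fixed fraction of the data. This includes the design of Beirlant and Goegebeur (2004).

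For a block of at least three responses, with largest values $z_{(1)}\ge z_{(2)}\ge z_{(3)}$, put

$$T=\frac{z_{(1)}-z_{(2)}}{z_{(1)}-z_{(3)}}\in[0,1],$$

with $0/0=0$. The value $z_{(3)}$ is a local threshold, which rises with the block size. The statistic $T$ is location and scale invariant. Under a GPD with index $\gamma$ it is distributed as

$$\tau(\gamma;a,b)=\int_0^ae^{\gamma y}dy\Big/\int_{-b}^ae^{\gamma y}dy,$$

where $a$ and $b$ are independent exponential variables with means $1$ and $1/2$.

Let $\Psi(\gamma)=E\tau(\gamma;a,b)$. The derivative $\partial_\gamma\tau$ is the covariance of $1\{Y>0\}$ and $Y$, for $Y$ with density proportional to $e^{\gamma y}$ on $[-b,a]$. It is therefore positive. All derivatives in $\gamma$ are bounded by polynomials in $a+b$. Hence $\Psi$ is a smooth bijection from $\mathbb R$ onto $(0,1)$ with $\Psi'>0$, and it suffices to estimate $\psi(x)=\Psi(\gamma(x))$.

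Fix a degree $p$. The windows of level $l$ are the dyadic cubes of side $2^{-l}$. Let $\mathcal V_l$ be the space of functions that are polynomials of degree at most $p$ on each such window. For values $f(x_1),\dots,f(x_n)$, let $P_lf$ be the least squares fit in $\mathcal V_l$. Put $\Delta_l=P_l-P_{l-1}$, with $P_{-1}=0$.

Let $k$ be a power of $2^d$, and let $q_l$ be the smallest power of $2^d$ with $q_l\ge2^{dl}(l+1)^4$. At step $l$, divide $[0,1]^d$ into $kq_l$ equal dyadic blocks. Each contains

$$m_l=n/(kq_l)$$

observations. Let $Y^{(l)}(x_i)$ be the statistic $T$ of the block containing $x_i$, and let $J$ be the largest $l$ with $m_l\ge(\log n)^2$. The estimator is

$$\hat\psi_k=\sum_{l=0}^J\Delta_lY^{(l)},\qquad\hat\gamma_k=\Psi^{-1}(\hat\psi_k).\tag{3}$$

We set $\hat\gamma_k(x)=0$ if $\hat\psi_k(x)\notin(0,1)$.

The ingredients have precedents. Ratios of spacings go back to Pickands (1975). The largest values of blocks were used by Davydov et al. (2000), and kernels based on the three largest values by Oorschot et al. (2023). Telescoping sums that trade one kind of accuracy against another underlie sparse grids (Smolyak, 1963) and multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

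Coupling window size and threshold in this way goes beyond the regression literature cited above in three respects:

1. The error of the curve itself has a tight Gaussian limit.
2. A data-driven version attains the one-sample adaptive rate under finite smoothness.
3. Exact simultaneous coverage survives the data-driven choice.

## 3 Consistency and asymptotic normality

For $\beta>0$, let $\beta_0$ be the largest integer strictly below $\beta$. The norm $\|f\|_\beta$ is the sum of the supremum norms of all derivatives of order at most $\beta_0$ and the $(\beta-\beta_0)$-Hölder seminorms of those of order $\beta_0$. We use the following conditions, with constants $L\ge1$ and $t_0>1$.

**C.1.** The responses are independent, and the design is as in Section 2.

**C.2.** For $t\ge t_0$, $U(t;x)$ is twice continuously differentiable in $t$, with $U'>0$. For some $\beta\in(0,p+1]$,
$$\|\gamma\|_\beta\le L,\qquad\|A(t;\cdot)\|_\beta\le\phi(t),$$
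where $\phi\le L$ is nonincreasing and tends to zero.

**C.3.** For some $\alpha\in(d/4,1]$, the functions $U(t_0;\cdot)$, $\log U'(t_0;\cdot)$ and $\gamma+A(t;\cdot)$, $t\ge t_0$, have $\|\cdot\|_\alpha$-norm at most $L$.

**C.4.** For some $\lambda\in[0,1)$, all $x$ and all $t_0\le t_1\le t_2$,
$$t_1^{1+\lambda}U'(t_1;x)\le L\,t_2^{1+\lambda}U'(t_2;x).$$

Condition C.2 requires the whole remainder to be smooth in $x$. This is stronger than a pointwise second-order condition, and it is the source of the improvement over (2). Condition C.3 forces $d\le3$, but allows location and scale to be rougher than $\gamma$. Condition C.4 follows from C.2, for large enough $L$, if $\inf\gamma>-\lambda$. In particular, one can take $\lambda=0$ for Pareto-type distributions.

We treat $\alpha$ and $\lambda$ as known. They serve only to define the set $\mathcal K_n$ of admissible $k$, which consists of the powers of $2^d$ satisfying

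$$k^{\alpha/d-1/4}\ge(n/k)^\lambda(\log n)^4,\qquad k\le n/(\log n)^2.\tag{4}$$

Neither $\beta$ nor $\phi$ is known.

Let $\bar\phi(m)=E\phi(\max(t_0,e^{V_3}))$, where $V_3$ is the third largest of $m$ independent standard exponential variables. The bias is measured by

$$B_n(k)=\sum_{l=0}^J2^{-l\beta}\bar\phi(m_l)+L\sum_{l>J}2^{-l\beta},$$

which is nondecreasing in $k$.

Let $e_1,\dots,e_\nu$ be an orthonormal basis of the polynomials of degree at most $p$ in $L^2([0,1]^d)$, and put

$$M_0=\sup_x\sum_je_j(x)^2,\qquad C_0=6M_0\{2\nu(d+1+\log4\nu)\}^{1/2}.$$

Other constants, including those in $\lesssim$, depend only on $p$, $d$ and the constants in the conditions. The meaning of "large $n$" may also depend on $\phi$.

**Theorem 1.** *Assume C.1–C.4. There is a constant $C_1$ such that, for large $n$, each $k\in\mathcal K_n$ and each $y>0$,*

$$\|\hat\psi_k-\psi\|_\infty\le\frac{C_0\sqrt{1+y}+1}{\sqrt k}+C_1B_n(k)$$

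*with probability at least $1-e^{-y}$. If $k\in\mathcal K_n$ and $k(\log n)^6/n\to0$, then $\|\hat\gamma_k-\gamma\|_\infty\to0$ in probability.*

To describe the limit law, take a Poisson process on $[0,1]\times\mathbb R$ with intensity $du\,e^{-v}dv$. For an interval $I$, let $a_I,b_I$ be the upper and lower gaps between the three highest points above $I$. Let $\bar T_l(\gamma)$ be the average of $\tau(\gamma;a_I,b_I)$ over the partition of $[0,1]$ into $q_l$ equal intervals. Put

$$\Sigma_{ll'}(\gamma)=\operatorname{Cov}(\bar T_l(\gamma),\bar T_{l'}(\gamma)).$$

Let $K_l$ be the kernel of the $L^2([0,1]^d)$ projection on $\mathcal V_l\ominus\mathcal V_{l-1}$, with $\mathcal V_{-1}=\{0\}$. For a measurable function $g$, define $G_g=\sum_{l\ge0}G_{g,l}$. Here the $G_{g,l}\in\mathcal V_l$ are centred and jointly Gaussian, with

$$\operatorname{Cov}(G_{g,l}(x),G_{g,l'}(x'))=\int K_l(x,y)K_{l'}(x',y)\Sigma_{ll'}(g(y))\,dy.\tag{5}$$

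The series converges uniformly, almost surely (Appendix 2).

**Theorem 2.** *Assume C.1–C.4. If $k\in\mathcal K_n$ and $\sqrt kB_n(k)\to0$, then*

$$\sqrt k(\hat\psi_k-\psi)\Rightarrow G_\gamma,\qquad\sqrt k(\hat\gamma_k-\gamma)\Rightarrow G_\gamma/\Psi'(\gamma)$$

*in $\ell^\infty([0,1]^d)$. Both limits are tight.*

For a kernel estimator the errors at distinct points are asymptotically independent, so no tight limit of this kind exists. Here the supremum error is of order $k^{-1/2}$, without a logarithm.

We now examine the bias. Since $m_{J+1}<(\log n)^2$,

$$\sum_{l>J}2^{-l\beta}\lesssim\{k(\log n)^6/n\}^{\beta/d}.\tag{6}$$

Suppose that $\phi(t)\le Lt^{-\rho}(\log t)^\kappa$ with $\kappa\ge0$. The variable $e^{-V_3}$ has a Beta$(3,m-2)$ distribution, so $\bar\phi(m)\lesssim m^{-\rho}(\log m)^\kappa$. If $\beta>d\rho$, then $\sum_l2^{-l\beta}q_l^\rho<\infty$, and therefore

$$B_n(k)\lesssim(\log n)^\kappa(k/n)^\rho+\{k(\log n)^6/n\}^{\beta/d}.\tag{7}$$

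For $\kappa=0$, the first term is the bias of a one-sample estimator that uses $k$ of $n$ observations. If instead $\beta\le d\rho$ and $\kappa=0$, the inequality $m_l^{-\rho}\le m_l^{-\beta/d}$ gives

$$B_n(k)\lesssim(\log n)\{k(\log n)^6/n\}^{\beta/d}.\tag{8}$$

## 4 Threshold selection

Only $k$ remains to be chosen. We use the comparison method of Lepski (1990); see Drees and Kaufmann (1998) for a related rule for the Hill estimator. Put

$$s(k)=2C_0(\log\log n/k)^{1/2}.$$

Let $\hat k$ be the largest $k\in\mathcal K_n$ such that

$$\|\hat\psi_{k'}-\hat\psi_{k''}\|_\infty\le4s(k')\quad\text{for all }k'<k''\le k\text{ in }\mathcal K_n,\tag{9}$$

and let $\hat\gamma=\hat\gamma_{\hat k}$.

Write $\mathcal F(\beta,\rho)$ for the class of conditional distributions satisfying C.2–C.4 with $\phi(t)=Lt^{-\rho}$. Put $\rho_*=\min(\rho,\beta/d)$.

**Theorem 3.** *Assume C.1–C.4. For large $n$, with probability at least $1-C/\log n$,*

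$$\|\hat\gamma-\gamma\|_\infty\lesssim\min_{k\in\mathcal K_n}\Big\{B_n(k)+\sqrt{\log\log n/k}\Big\}.$$

*If $\lambda<2\rho_*(\alpha/d-1/4)$, then uniformly over $\mathcal F(\beta,\rho)$ the right-hand side is at most of order*

*(i) $(\log\log n/n)^{\rho/(2\rho+1)}$, when $\beta>d\rho$;*

*(ii) $(\log n)^4\,n^{-\beta/(2\beta+d)}$, when $\beta\le d\rho$.*

The restriction on $\lambda$ always holds for $\lambda=0$. In case (i) the covariate costs only a constant factor. In case (ii) the GPD approximation costs at most a logarithmic factor, relative to ordinary nonparametric regression (Stone, 1982). The next result shows that (i) is sharp and that (ii) is sharp up to the logarithm.

**Theorem 4.** *Assume C.1, and let $\beta\ge\alpha$ and $L\ge\max(2,t_0)$. Fix $\rho>0$ and $0<\rho_1<\rho_2$. There is $c>0$ such that, for large $n$, every estimator $\gamma^*$ satisfies*

$$\sup_{\mathcal F(\beta,\rho)}P\Big(\|\gamma^*-\gamma\|_\infty\ge c\,n^{-\rho_*/(2\rho_*+1)}\Big)\ge\frac14,$$

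$$\sup_{\rho_1\le\rho'\le\rho_2}\ \sup_{\mathcal F(\beta,\rho')}P\Big(\|\gamma^*-\gamma\|_\infty\ge c\,(\log\log n/n)^{\rho'/(2\rho'+1)}\Big)\ge\frac14.$$

*The second bound already holds for distributions that do not depend on $x$.*

The estimator also covers remainders whose derivatives do not decay. Suppose that the bound on $A$ in C.2 is replaced by $\|A(t;\cdot)\|_\infty\lesssim t^{-\rho}$ and $\|A(t;\cdot)\|_\beta\lesssim1$. Apply the interpolation inequality $\|f\|_{\theta\beta}\lesssim\|f\|_\infty^{1-\theta}\|f\|_\beta^\theta$ with $\theta=d\rho/(\beta+d\rho)$. After enlarging $L$, the distribution lies in $\mathcal F(\theta\beta,(1-\theta)\rho)$. For $\lambda=0$, part (ii) then gives the rate (2), up to $(\log n)^4$, with the same estimator.

## 5 Confidence bands

Honest confidence intervals cannot adapt freely to $\rho$, even without covariates (Carpentier and Kim, 2014). We therefore require the bias to be visible at one covariate value, which need not be known. This plays the role of the self-similarity condition of Giné and Nickl (2010).

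**C.5.** There are $\rho>0$, $\kappa\ge0$ and a point $x_0$ such that $\beta>d\rho$, $\lambda<2\rho(\alpha/d-1/4)$ and, for $t\ge t_0$,
$$\phi(t)\le Lt^{-\rho}(\log t)^\kappa,\qquad|A(t;x_0)|\ge L^{-1}t^{-\rho}(\log t)^{-\kappa}.$$

We reduce $\hat k$ slightly to make the bias negligible, and round it at random to remove the effect of selection. Choose integers $\ell_n$ with

$$2^{d\ell_n}\ge\log\log n,\qquad\kappa\log\log n=o(\ell_n),\qquad\ell_n=o(\log n).\tag{10}$$

The choice $\ell_n=\lceil(\log\log n)^2\rceil$ works for every $\kappa$.

Write $\hat k=2^{d\hat r}$. Draw $\omega$ uniformly from $\{0,\dots,\ell_n-1\}$, independently of the data. Let $\tilde r$ be the integer in $(\hat r-2\ell_n,\hat r-\ell_n]$ that is congruent to $\omega$ modulo $\ell_n$. Put $\tilde k=\max(2^{d\tilde r},\min\mathcal K_n)$.

For a confidence level $\pi\in(0,1)$, let $\hat z$ be the $\pi$-quantile of $\|G_g\|_\infty$, evaluated at $g=\hat\gamma$. The band is

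$$I_n(x)=\Big\{g\in\mathbb R:\ |\Psi(g)-\hat\psi_{\tilde k}(x)|\le\hat z/\sqrt{\tilde k}\Big\}.$$

**Theorem 5.** *Assume C.1 and (10). For every fixed conditional distribution satisfying C.2–C.5,*

$$\sqrt{\tilde k}\,(\hat\psi_{\tilde k}-\psi)\Rightarrow G_\gamma,\qquad P\big(\gamma(x)\in I_n(x)\text{ for all }x\in[0,1]^d\big)\to\pi.$$

*The maximal width of the band is*

$$O_P\big(2^{d\ell_n}(\log n)^\kappa\,n^{-\rho/(2\rho+1)}\big).$$

The factor in front of the power of $n$ is always $n^{o(1)}$. For $\kappa=0$ and the smallest $\ell_n$ allowed by (10), it is of order $\log\log n$. No second-order parameter is estimated.

## 6 An example

Consider the Burr family with varying location and scale,

$$U(t;x)=\mu(x)+\sigma(x)\big(t^{\rho(x)}-1\big)^{\gamma(x)/\rho(x)}.$$

Let $\mu$ and $\log\sigma$ be Lipschitz. Let $\gamma(\cdot)$ and $\rho(\cdot)$ be positive with finite $\|\cdot\|_\beta$-norms, where $1\le\beta\le p+1$. Differentiation gives

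$$A(t;x)=\frac{\gamma(x)-\rho(x)}{t^{\rho(x)}-1}.$$

Conditions C.2–C.4 hold with $\alpha=1$, $\lambda=0$ and $\phi(t)\lesssim t^{-\rho}(\log t)^{p+1}$, where $\rho=\min_x\rho(x)$. Condition C.5 holds if $\beta>d\rho$ and $\gamma(x_0)\ne\rho$ at some minimizer $x_0$ of $\rho(\cdot)$. If $\rho(\cdot)$ is constant, one can take $\kappa=0$.

The simulation models of Beirlant and Goegebeur (2004) have $d=1$ and $\rho(x)=1$. With local linear fits, the balance (2) gives $n^{-2/7}$. With the same degree, Theorem 3 gives $(\log\log n/n)^{1/3}$ uniformly in $x$. Theorem 5 gives simultaneous bands of width $O_P(n^{-1/3}\log\log n)$.

## 7 Conclusion

Under C.1–C.4, letting the threshold depend on the window size reduces the joint choice of bandwidth and threshold to the choice of one number. The method allows $\gamma$ to change sign. Subject to the restriction on $\lambda$, its data-driven version attains the slower of the one-sample rate and the regression rate, up to the logarithmic factors in Theorem 3. Under C.5 it also gives bands with asymptotically exact coverage.

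The results are asymptotic. The statistic $T$ and the constant $C_0$ were chosen for simplicity, and finite-sample calibration has not been studied. We do not claim that the restrictions $d\le3$ and $\lambda<2\rho_*(\alpha/d-1/4)$ are necessary.

## Appendix 1: Properties of the block statistic

Put $v_0=\log t_0$ and $Q(v,x)=U(e^v;x)$, with primes denoting derivatives in $v$. A response at $x$ is distributed as $Q(V,x)$ with $V$ standard exponential. For $v\ge v_0$,

$$(\log Q')'(v,x)=\gamma(x)+A(e^v;x).$$

Let $F_x$ be the law of this response. Let $\Phi_m(x)$ be the mean of $T$ for $m$ independent observations from $F_x$.

**Lemma A.1.** *Under C.2, uniformly in $x$,*

$$\Phi_m=\psi+b_m+O(e^{-cm}),\qquad\text{where }\|b_m\|_\beta\lesssim\bar\phi(m).$$

*If C.5 also holds, then $|b_m(x_0)|\gtrsim m^{-\rho}(\log m)^{-\kappa}$ for large $m$.*

*Proof.* Let $V_1>V_2>V_3$ be the largest of $m$ standard exponential variables. The two gaps are independent exponential variables with means $1$ and $1/2$, and they are independent of $V_3$. Put $W=V_1-V_3$. The event $V_3<v_0$ has probability $O(e^{-cm})$.

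On its complement define, for $y\in[V_3,V_1]$ and $\theta\in[0,1]$,

$$R(y,x)=\int_{V_3}^yA(e^w;x)\,dw,\qquad S_\theta(y,x)=\gamma(x)(y-V_3)+\theta R(y,x).$$

Let $E_{\theta,x}$ refer to a variable $Y$ with density proportional to $e^{S_\theta(y,x)}$ on $[V_3,V_1]$. Put $\tau_\theta(x)=E_{\theta,x}1\{Y>V_2\}$. Then $\tau_1(x)=T$ and $\tau_0(x)=\tau(\gamma(x);V_1-V_2,V_2-V_3)$. Differentiating in $\theta$ gives

$$\tau_1(x)-\tau_0(x)=\int_0^1\operatorname{Cov}_{\theta,x}\big(1\{Y>V_2\},R(Y,x)\big)\,d\theta.\tag{A1.1}$$

The expansion of $\Phi_m$ holds with $b_m=E[(\tau_1-\tau_0)1\{V_3\ge v_0\}]$.

By C.2, $\|R(y,\cdot)\|_\beta\le W\phi(e^{V_3})$ and $\|S_\theta(y,\cdot)\|_\beta\le2LW$. A derivative $\partial$ in $x$ acts by

$$\partial E_{\theta,x}h=E_{\theta,x}\partial h+\operatorname{Cov}_{\theta,x}(h,\partial S_\theta).$$

Thus a derivative of order $j\le\beta_0$ of the integrand in (A1.1) is a fixed linear combination of products of expectations. Each product contains exactly one factor that is $R$ or a derivative of $R$, and at most $j$ derivatives of $S_\theta$.

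For the Hölder increment we must also account for the change of density. The densities at $x$ and $x'$ differ in $L^1$ by at most $2\sup_y|S_\theta(y,x)-S_\theta(y,x')|$, as one sees by interpolating linearly between the exponents. Consequently

$$\|\tau_1-\tau_0\|_\beta\lesssim\phi(e^{V_3})(1+W)^{p+2}.$$

The variable $W$ has all moments and is independent of $V_3$. Taking expectations proves the bound on $\|b_m\|_\beta$.

Under C.5 the continuous function $A(\cdot;x_0)$ has constant sign, say positive. Two nondecreasing functions of $Y$ have nonnegative covariance. Hence the integrand in (A1.1) at $x_0$ is at least

$$\inf_{V_3\le w\le V_1}A(e^w;x_0)\cdot\operatorname{Cov}_{\theta,x_0}(1\{Y>V_2\},Y)\ge0.$$

With probability bounded away from zero, $|V_3-\log m|\le1$ and both gaps lie in $[1,2]$. On this event the last covariance is bounded below, and the infimum is $\gtrsim m^{-\rho}(\log m)^{-\kappa}$. ∎

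**Lemma A.2.** *Assume C.2–C.4, and put $\eta(w)=|x-x'|^\alpha(1+w)^2e^{\lambda w}$. There is $c_1>0$ such that, if $v\ge v_0+1$ and $\eta(v)\le c_1$, then*

$$|F_x-F_{x'}|\big((Q(v,x),\infty)\big)\lesssim e^{-v}\eta(v).$$

*Here $|F_x-F_{x'}|$ is the total variation measure.*

*Proof.* We may suppose that $\delta=|x-x'|^\alpha>0$. Write $Q=Q(\cdot,x)$ and $\tilde Q=Q(\cdot,x')$, and let $w_1\ge v$ solve $\eta(w_1)=c_1$. By C.3,

$$|\log\tilde Q'(w)-\log Q'(w)|\le L\delta(1+w)\qquad(w\ge v_0).$$

By C.4, $Q'(y)\le Le^{\lambda w}Q'(w)$ for $v_0\le y\le w$. Also $Q'(v_0)\ge e^{-L}$. Therefore, for $v\le w\le w_1$,

$$|\tilde Q(w)-Q(w)|\lesssim\delta+\delta(1+w)\int_{v_0}^wQ'(y)\,dy\lesssim\eta(w)Q'(w).$$

Since $|(\log\tilde Q')'|\le L$, the function $\tilde Q'$ is comparable to $Q'(w)$ on $[w-1,w+1]$. For small $c_1$ there is thus a point $\tilde w$ in this interval with $\tilde Q(\tilde w)=Q(w)$ and $|\tilde w-w|\lesssim\eta(w)$.

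The two densities at $Q(w)$ are $e^{-w}/Q'(w)$ and $e^{-\tilde w}/\tilde Q'(\tilde w)$. Their ratio is $1+O(\eta(w))$. Both laws give mass $O(e^{-w_1})$ to $(Q(w_1),\infty)$. The quantity to be bounded is therefore

$$\lesssim\int_v^{w_1}e^{-w}\eta(w)\,dw+c_1^{-1}e^{-w_1}\eta(w_1)\lesssim e^{-v}\eta(v),$$

because $\lambda<1$. ∎

The next lemma shows that variation of the distribution within a block matters only to second order.

**Lemma A.3.** *Assume C.2–C.4. Let $x_1,\dots,x_m$ lie in a cube of side $h$, with $(\log n)^2\le m\le n$. Suppose that $\varepsilon=h^\alpha m^\lambda(\log n)^3\le1/\log n$. For large $n$, the statistic $T$ of independent responses at these points satisfies*

$$\Big|ET-\frac1m\sum_i\Phi_m(x_i)\Big|\lesssim\varepsilon^2+n^{-2},\qquad|\Phi_m(x_i)-\Phi_m(x_j)|\lesssim\varepsilon+n^{-2}.$$

*Proof.* Put $e^{-v}=16\log n/m$ and $u=Q(v,x_1)$. Let $\mu_i$ be the law of $\max(Z_i,u)$. By Lemma A.2, the signed measures $\zeta_i=\mu_i-\mu_1$ have total variation norm $O(\varepsilon/m)$.

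Each response thus exceeds $u$ with probability at least $8\log n/m$. By Chernoff's bound, there are at least three exceedances except with probability $O(n^{-2})$. In that case censoring at $u$ does not change $T$. The same holds for an i.i.d. sample from any $F_{x_i}$.

The functional $\mathcal M(\mu_1,\dots,\mu_m)=\int T\,d\mu_1\cdots d\mu_m$ is symmetric and multilinear. It is bounded by the product of the total variation norms of its arguments. Expand it about $(\mu_1,\dots,\mu_1)$. The terms with at least two factors $\zeta_i$ contribute at most $(1+C\varepsilon/m)^m-1-C\varepsilon=O(\varepsilon^2)$. With $\mathcal M_0=\mathcal M(\mu_1,\dots,\mu_1)$, we get

$$\mathcal M(\mu_1,\dots,\mu_m)=\mathcal M_0+\sum_i\mathcal M(\zeta_i,\mu_1,\dots,\mu_1)+O(\varepsilon^2),$$

$$\mathcal M(\mu_i,\dots,\mu_i)=\mathcal M_0+m\,\mathcal M(\zeta_i,\mu_1,\dots,\mu_1)+O(\varepsilon^2).$$

Averaging the second line over $i$ and comparing with the first gives the first claim. The second line alone gives the second claim. ∎

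## Appendix 2: Consistency and asymptotic normality

Rescale $e_1,\dots,e_\nu$ to a window of level $l\le J$. By C.1, their averaged Gram matrix at the design points in the window is $I+O(2^{l-N})$. It tends to $I$ uniformly, so its eigenvalues eventually exceed $1/2$. Hence $\|P_lf\|_\infty\lesssim\max_i|f(x_i)|$. Polynomial reproduction and Taylor's formula then give

$$\|f-P_lf\|_\infty+\|\Delta_lf\|_\infty\lesssim2^{-l\beta}\|f\|_\beta.\tag{A2.1}$$

The $P_l$ are nested orthogonal projections for the design inner product, so $P_lP_{l'}=P_{\min(l,l')}$.

**Proof of Theorem 1.** Write $\xi^{(l)}=Y^{(l)}-EY^{(l)}$. Then $\hat\psi_k-\psi=X_k+H_k+D_k$, where

$$X_k=\sum_{l\le J}\Delta_l\xi^{(l)},\qquad H_k=\sum_{l\le J}\Delta_l\big(EY^{(l)}-\psi-b_{m_l}\big),$$

$$D_k=\sum_{l\le J}\Delta_lb_{m_l}+P_J\psi-\psi.$$

Since $\|\psi\|_\beta\lesssim1$, Lemma A.1 and (A2.1) give

$$\|D_k\|_\infty\le C_1B_n(k).\tag{A2.2}$$

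Next consider $H_k$. A block at step $l$ has side at most $2^{-l}k^{-1/d}$. By (4), Lemma A.3 applies with

$$\varepsilon=\varepsilon_l\le2^{-l\alpha}k^{-1/4}/\log n.$$

Together with Lemma A.1, it shows that on each block

$$EY^{(l)}-\psi-b_{m_l}=(\bar\Phi-\Phi_{m_l})+O(\varepsilon_l^2+n^{-2}),$$

where $\bar\Phi$ is the block average of $\Phi_{m_l}$.

The first term is $O(\varepsilon_l+n^{-2})$ and sums to zero over each block. The rescaled basis functions of levels $l$ and $l-1$ vary by $O(k^{-1/d})$ on a block. Applying $\Delta_l$ to this term therefore gives $O(k^{-1/d}\varepsilon_l+n^{-2})$. Since $k^{-1/d}\le k^{-1/4}$, summation over $l$ yields

$$\|H_k\|_\infty\lesssim k^{-1/2}/\log n.\tag{A2.3}$$

Finally consider $X_k$. A window of level $l$ or $l-1$ contains at least $k(l+1)^4$ blocks of step $l$. The window average of $e_j\xi^{(l)}$ is an average over these blocks of independent centred variables, each with range at most $\sqrt{M_0}$. By Hoeffding's inequality, its absolute value exceeds $\{M_0z/(2k(l+1)^4)\}^{1/2}$ with probability at most $2e^{-z}$. Thus

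$$\|\Delta_l\xi^{(l)}\|_\infty\le2M_0\Big\{\frac{2\nu z}{k(l+1)^4}\Big\}^{1/2}$$

except with probability $4\nu2^{dl}e^{-z}$.

Take $z=(1+y)(l+1)(d+1+\log4\nu)$. The exceptional probabilities then sum to at most $e^{-y}$. Outside the exceptional events,

$$\|\Delta_l\xi^{(l)}\|_\infty\le\frac{C_0}{3}(l+1)^{-3/2}\sqrt{\frac{1+y}{k}}\qquad\text{for all }l\le J.\tag{A2.4}$$

Since $\sum_l(l+1)^{-3/2}<3$, the stated bound follows.

For consistency, note that $k\to\infty$ by (4). Also $B_n(k)\to0$, by (6) and because $\bar\phi(m)\to0$. The function $\Psi^{-1}$ is Lipschitz near the range of $\psi$, which transfers the result to $\hat\gamma_k$. ∎

**Proof of Theorem 2.** We first construct the limit. Since $\Sigma_{ll}\le1/q_l$,

$$\operatorname{Var}G_{g,l}(x)\lesssim2^{dl}/q_l\le(l+1)^{-4}.$$

The supremum norm on $\mathcal V_l$ is comparable to a maximum over $O(2^{dl})$ points. Hence, uniformly in $g$,

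$$E\|G_{g,l}\|_\infty\lesssim(l+1)^{-3/2}.\tag{A2.5}$$

The series for $G_g$ therefore converges almost surely in the uniform closure of $\bigcup_l\mathcal V_l$. This is a separable Banach space, so $G_g$ is tight.

By (A2.2) and (A2.3), only $\sqrt kX_k$ matters. The assumption on $B_n(k)$ implies $J\to\infty$. By (A2.4) and (A2.5), the terms with $l>l_0$ are uniformly negligible as $l_0\to\infty$. It suffices to prove joint convergence of the terms with $l\le l_0$, for fixed $l_0$. This is a finite-dimensional problem.

Choose a design point $y_i$ in the $i$-th block of step $0$, for $i\le k$. Let $\bar T_{l,i}$ be the average of the $q_l$ statistics of step $l$ in that block. For fixed $l$, the kernel of $\Delta_l$ with respect to the empirical design measure converges uniformly to $K_l$. Also $K_l(x,\cdot)$ varies by $o(1)$ over each block of step $0$. Blocks of the same step are independent, so a variance calculation gives

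$$\sqrt k\,\Delta_l\xi^{(l)}=k^{-1/2}\sum_{i=1}^kK_l(\cdot,y_i)(\bar T_{l,i}-E\bar T_{l,i})+o_P(1)$$

in $\mathcal V_l$. The vectors $(\bar T_{l,i})_{l\le l_0}$ are bounded and independent over $i$.

We claim that their covariances are $\Sigma_{ll'}(\gamma(y_i))+o(1)$, uniformly in $i$. There are three steps.

1. Censor as in Lemma A.3, with $e^{-v}=16q_{l_0}\log n/m_0$. Every sub-block then has three exceedances with probability $1-o(1)$. Replacing all covariates in the block by $y_i$ changes the joint law of the censored responses by $o(1)$ in total variation.
2. By (A1.1) and $\phi\to0$, each statistic equals $\tau(\gamma(y_i);a,b)+o_P(1)$, where $a,b$ are the top exponential gaps in its sub-block.
3. The three largest exponential variables in each sub-block, shifted by $-\log m_0$, converge jointly to the corresponding points of the Poisson process. The function $\tau$ is bounded and jointly continuous, so the covariances converge uniformly over $|\gamma|\le L$.

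This proves the claim. The Riemann sums of the covariances converge to (5), and the Lindeberg–Feller theorem gives the first convergence. A Taylor expansion of $\Psi^{-1}$ gives the second. ∎

## Appendix 3: Threshold selection and confidence bands

**Proof of Theorem 3.** The set $\mathcal K_n$ consists of $O(\log n)$ consecutive powers of $2^d$. Use (A2.3), and (A2.4) with $y=2\log\log n$. On an event $\Omega_n$ of probability at least $1-C/\log n$,

$$\|X_k+H_k\|_\infty\le s(k)\qquad\text{for all }k\in\mathcal K_n.\tag{A3.1}$$

Work on $\Omega_n$. Suppose first that some $k\in\mathcal K_n$ satisfies $C_1B_n(k)\le s(k)$, and let $k_*$ be the largest. By monotonicity, $\|\hat\psi_k-\psi\|_\infty\le2s(k)$ for all $k\le k_*$. Hence $\hat k\ge k_*$, and (9) gives

$$\|\hat\psi_{\hat k}-\psi\|_\infty\le6s(k_*).$$

For $k\le k_*$ we have $s(k)\ge s(k_*)$. For $k>k_*$ we have $C_1B_n(k)\ge C_1B_n(2^dk_*)>2^{-d/2}s(k_*)$. Thus $s(k_*)\lesssim\min_k\{B_n(k)+s(k)\}$.

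If no such $k$ exists, compare with $k_0=\min\mathcal K_n$. The error is then at most

$$5s(k_0)+C_1B_n(k_0)\le6C_1\min_kB_n(k).$$

The minimum in the theorem tends to zero, as one sees by taking $k\asymp n^{1-\epsilon}$ with small $\epsilon>0$. The bound therefore transfers from $\psi$ to $\gamma$.

For (i), use (7) with $k\asymp(n^{2\rho}\log\log n)^{1/(2\rho+1)}$. For (ii), use (8) with $k\asymp\{n/(\log n)^6\}^{2\beta/(2\beta+d)}$. In both cases $k=n^{2\rho_*/(2\rho_*+1)+o(1)}$, which satisfies (4) by the assumption on $\lambda$. ∎

**Proof of Theorem 5.** Put $\Lambda=(\log n)^\kappa$. All values of $k$ used below are $n^{2\rho/(2\rho+1)+o(1)}$. They are admissible by C.5. By (7), they satisfy $C_1B_n(k)\le C_2\Lambda(k/n)^\rho$ for a constant $C_2$.

Let $k_n=2^{dr_n}$ be the largest power of $2^d$ with $C_2\Lambda(k_n/n)^\rho\le s(k_n)$. Then

$$s(k_n)\asymp\Lambda(k_n/n)^\rho,\qquad k_n^{-1/2}\lesssim\Lambda n^{-\rho/(2\rho+1)}.\tag{A3.2}$$

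As in the previous proof, $\hat k\ge k_n$ on $\Omega_n$.

*An upper bound for $\hat k$.* For large $m\le n$, Lemma A.1 gives

$$\|b_m\|_\infty\gtrsim m^{-\rho}/\Lambda,\qquad\|b_m\|_\beta\lesssim\Lambda m^{-\rho}.$$

By (A2.1), there is $l_1=O(1+\log\Lambda)$, independent of $m$, with $\|b_m-P_{l_1}b_m\|_\infty\le\|b_m\|_\infty/2$. Hence some $l\le l_1$ satisfies

$$\|\Delta_lb_m\|_\infty\gtrsim\frac{m^{-\rho}}{\Lambda(l_1+1)}.\tag{A3.3}$$

Let $M$ be the smallest power of $2^d$ with $M\ge q_{l_1}$ and $M^\rho\ge C_3\Lambda^2(l_1+1)$, where $C_3$ is a large constant. Then $\log M=O(1+\log\Lambda)$. Put $m=n/(Mk_n)$, choose $l$ as in (A3.3), and let $k=Mk_n/q_l$. Then $k_n\le k\le Mk_n$. For this $k$ we have $m_l=m$ and $l\le J$.

Suppose that $\Omega_n$ holds and $\hat k\ge k$. By (9), $\|\hat\psi_k-\psi\|_\infty\le6s(k_n)$. By (A3.1), $\|D_k\|_\infty\le7s(k_n)$. The projections are nested, so $\Delta_lD_k=\Delta_lb_m$. Combining (A3.2) and (A3.3) gives

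$$\frac{M^\rho(k_n/n)^\rho}{\Lambda(l_1+1)}\lesssim\Lambda(k_n/n)^\rho.$$

This is false for large $C_3$. We have shown that, on $\Omega_n$,

$$r_n\le\hat r\le r_n+w_n,\qquad w_n=O(1+\kappa\log\log n).$$

*Random rounding.* Let $r^\circ$ be the integer in $(r_n-2\ell_n,r_n-\ell_n]$ that is congruent to $\omega$, and put $k^\circ=2^{dr^\circ}$. This variable is independent of the data.

On $\Omega_n$, we can have $\tilde r\ne r^\circ$ only if $r^\circ\le r_n-2\ell_n+w_n$. That event has probability at most $w_n/\ell_n$, which tends to zero by (10). Hence $P(\tilde k=k^\circ)\to1$.

Every possible value of $k^\circ$ is at most $k_n/\log\log n$. By (A3.2),

$$\sqrt{k^\circ}B_n(k^\circ)\lesssim\sqrt{\log\log n}\,(k^\circ/k_n)^{\rho+1/2}\le(\log\log n)^{-\rho}\to0.$$

Theorem 2 thus holds along every sequence of possible values of $k^\circ$, and hence uniformly over them. Conditioning on $\omega$ proves the weak convergence.

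*Coverage.* The functions $\Sigma_{ll'}$ are continuous. Together with (A2.5), this shows that $G_g\Rightarrow G_\gamma$ whenever $\|g-\gamma\|_\infty\to0$. By Theorem 3, $\|\hat\gamma-\gamma\|_\infty\to0$ in probability.

The norm of a centred Gaussian element of a separable Banach space has a continuous distribution function, unless the element vanishes almost surely (Tsirel'son, 1975). Here $\int G_\gamma$ has variance $\int\Sigma_{00}(\gamma(y))\,dy>0$, so the distribution function $H$ of $\|G_\gamma\|_\infty$ is continuous.

For small $\epsilon>0$, choose $z_\pm$ with $H(z_\pm)=\pi\pm\epsilon$. Then $P(z_-\le\hat z\le z_+)\to1$. All limit points of the coverage probability therefore lie in $[\pi-\epsilon,\pi+\epsilon]$, and $\epsilon$ is arbitrary.

Finally, $\hat z=O_P(1)$, and $\tilde k^{-1/2}\le2^{d\ell_n}k_n^{-1/2}$ on $\Omega_n$. The width bound follows from (A3.2). ∎

## Appendix 4: Lower bounds

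**Proof of Theorem 4.** We perturb the tail above a high level, as in Hall and Welsh (1984). The use of many levels for the second bound follows Carpentier and Kim (2015).

Let $\chi$ be a smooth function with $\chi(y)=0$ for $y\le0$ and $\chi(y)=y$ for $y\ge1$. For $v_*\ge v_0$ and a function $\theta\ge0$ with small $\|\theta\|_\beta$, define

$$Q(v,x)=\exp\{v+\theta(x)\chi(v-v_*)\}.$$

With the derivatives of $\chi$ evaluated at $v-v_*$, we have

$$\gamma=1+\theta,\qquad A(e^v;\cdot)=\theta(\chi'-1)+\frac{\theta\chi''}{1+\theta\chi'}.$$

Thus $A=0$ for $v\ge v_*+1$, and $\|A(e^v;\cdot)\|_\beta\lesssim\|\theta\|_\beta$ otherwise. Moreover $U(t_0;x)=t_0$, $U'(t_0;x)=1$, and $Q'$ is increasing. Since $\alpha\le\beta$, the distribution belongs to $\mathcal F(\beta,\rho)$ whenever

$$\|\theta\|_\beta\le c_2e^{-\rho v_*}.\tag{A4.1}$$

The constant $c_2$ can be chosen uniformly for bounded $\rho$.

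At $Q(v,x)$, the log-likelihood ratio with respect to $\theta=0$ equals $\theta\chi-\log(1+\theta\chi')$. For a standard exponential $V$, integration by parts gives $E\chi(V)=E\chi'(V)$. The Kullback–Leibler divergence of the sample from the law with $\theta=0$ is therefore

$$e^{-v_*}\sum_iE\big[\theta(x_i)\chi'(V)-\log\{1+\theta(x_i)\chi'(V)\}\big]\lesssim e^{-v_*}\sum_i\theta(x_i)^2.\tag{A4.2}$$

For the first bound, consider two alternatives, with $c'$ small:

- $e^{v_*}=n^{1/(2\rho+1)}$ and constant $\theta=c'n^{-\rho/(2\rho+1)}$;
- $v_*=v_0$ and $\theta$ a smooth bump of width $h=n^{-1/(2\beta+d)}$ and height $c'h^\beta$.

Both satisfy (A4.1), and in both cases (A4.2) is at most $1/8$. By Pinsker's inequality, the total variation distance from the law with $\theta=0$ is at most $1/4$. Under one of the two laws compared, any estimator then has error at least $\|\theta\|_\infty/2$ with probability at least $3/8$. The larger of the two separations is of order $n^{-\rho_*/(2\rho_*+1)}$.

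For the second bound, put $y_n=\log\log n/n$. Choose $M\asymp\log n$ values $\rho^{(j)}\in[\rho_1,\rho_2]$ such that consecutive numbers

$$\theta_j=c'y_n^{\rho^{(j)}/(2\rho^{(j)}+1)}$$

have ratio $3$. For the $j$-th alternative, take constant $\theta=\theta_j$ and $e^{-v_*}=y_n^{1/(2\rho^{(j)}+1)}$. Then (A4.1) holds with $\rho^{(j)}$. For small $c'$, (A4.2) is at most

$$Cc'^2\log\log n\le\tfrac12\log M.$$

By Fano's inequality, every rule for identifying $j$ has maximal error probability at least $1/2-\log2/\log M$. This exceeds $1/4$ for large $n$. The intervals $1+[2\theta_j/3,4\theta_j/3]$ are disjoint, so an estimator with error below $\theta_j/3$ identifies $j$. The bound follows. ∎
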